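\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{The pasts for which a deterministic compensator\\ forces the Poisson law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compensator of a spatial point process is defined relative to a past
assigned to each location. We find all Borel pasts on a Polish space for
which a simple point process with a given atomless deterministic compensator
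must be Poisson. Every such past contains, up to a null set, the past of a
real-valued time parameter. For translation-invariant pasts in $\R^d$ and
Lebesgue measure, it contains almost all of a half-space. When the past is a
closed cone there is a dichotomy. If the cone contains a half-space,
convergence in mean of compensators to Lebesgue measure gives a Poisson limit.
If it does not, we construct a stationary process, mixing of all orders, whose
compensator is exactly Lebesgue measure but which is completely determined by
its points in any open cone not contained in the past. Any prescribed finite
number of its moment measures can be made Poisson.
\end{abstract}

\noindent{\bf Keywords:} compensators; multiparameter martingales; Poisson
process; Watanabe's theorem; Mecke equation; rigidity

\noindent{\bf Running title:} Pasts that force the Poisson law

\section{Introduction}

A simple point process on the half-line with a continuous deterministic
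compensator is Poisson (Watanabe, 1964), and convergence of compensators to
such a limit gives Poisson convergence (Brown, 1978). In higher dimensions one
must first decide what the past of a location is. Planar results were obtained
by Ivanoff (1985) and Merzbach and Nualart (1986), and a set-indexed theory by
Ivanoff and Merzbach (2000). Dabrowski, Ivanoff and Kulik (2006) derive their
limits for empirical point processes from one criterion of this kind, their
Theorem 2.1, which reads the same in every dimension. It uses the
*-compensator, for which the past of $x$ is everything outside the orthant
above $x$.

This is a large past, and a smaller one would make the hypothesis of the
criterion weaker. It cannot be shrunk to the orthant below $x$: a
deterministic \emph{weak} compensator is known not to characterize the Poisson
process (see Ivanoff, 2013, Section 3, and Ivanoff and Merzbach, 2000). At the
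other extreme, taking all other locations as the past gives the
characterization of Mecke (1967). These results concern particular choices of
past. We know of no earlier necessary and sufficient condition.

We determine how small the past can be, and what happens when it is too small.
Theorem \ref{general} treats simple processes with an atomless deterministic
compensator and an arbitrary Borel past. The Poisson law is forced exactly
when two conditions hold. First, after a null set of locations is removed, one
of any two locations lies in the past of the other. Second, there is a real
function $\tau$ with null level sets such that, for almost every pair,
$\tau(y)<\tau(x)$ puts $y$ in the past of $x$. That such a time parameter
suffices is essentially the marked version of Watanabe's theorem (Jacod,
1975). The new point is that it is necessary, although we assume no order
structure or nesting of the pasts. In this sense every such characterization
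is one-dimensional.

For conical pasts in $\R^d$ the failure, when it occurs, is total. Let $K$ be
a closed cone containing no half-space. It may be an orthant, or the whole
plane less three arbitrarily thin sectors. Theorem \ref{rigid} gives a
stationary process whose intensity at $x$, given its other points in $x+K$,
is identically one. Yet its points in any open cone not contained in $K$
determine the entire configuration. In particular every half-space does so.
The process is mixing of all orders and, for a prescribed $m$, is exactly
Poisson on every union of $m$ cubes of side $m$. It follows that the criterion
of Dabrowski, Ivanoff and Kulik extends to a closed cone if and only if the
cone contains a half-space.

Point processes determined by part of their configuration have been studied
under the name of rigidity. Klatt and Last (2022) give strongly rigid mixing
examples, and Bj\"orklund (2026) proves a genericity result for maximal
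rigidity. Lachi\`eze-Rey (2025) shows that a process with purely atomic
spectrum is determined by any open cone. Our examples have the flat spectrum
of the Poisson process, and must be unpredictable from prescribed cones while
being determined by others. We use parity constraints, a classical source of
dependence that small sets of variables cannot detect; see Ledrappier (1978),
the mixing $k$-wise independent sequences of zero entropy of Flaminio (1993),
and the hierarchical construction of Bradley and Pruss (2009). The work here
lies in placing the constraints so that no past sees one in full.

Section 2 defines compensators for a general past and records the limit
theorem for half-spaces. Section 3 contains the main results, passing from
general to translation-invariant and then to conical pasts. Section 4 applies
them to Poisson limits, to partially ordered spaces, and to the compensators
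lying between the weak compensator and the *-compensator.

\section{Notation and background: Pasts and their compensators}

Let $T$ be a complete separable metric space and $\mu$ a non-zero atomless
Borel measure on $T$. All measures, including $\mu$ and all point processes,
are finite on bounded sets. A simple configuration is identified with its set
of points. We write $N|_B$ for the restriction of $N$ to $B$, and $\alpha_k$
for its $k$th factorial moment measure. A Poisson process $\eta$ with mean
measure $\nu$ has $\alpha_k=\nu^k$ and satisfies the Mecke equation
\begin{equation}\label{mecke}
\E\int f(x,\eta)\,\eta(dx)=\int\E f(x,\eta+\delta_x)\,\nu(dx),\qquad f\ge0;
\end{equation}
see Last and Penrose (2018, Chapter 4).

A \emph{past} is a Borel set $H\subset T\times T$ disjoint from the diagonal.
The past of $x$ is $H_x=\{y:(x,y)\in H\}$. We write $x\to y$, and say that $x$
is \emph{blind} to $y$, if $y\ne x$ and $y\notin H_x$. A random measure
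$\Lambda$ is an \emph{$H$-compensator} of $N$ if
\begin{equation}\label{comp}
\E\int h(x,N|_{H_x})\,N(dx)=\E\int h(x,N|_{H_x})\,\Lambda(dx)
\end{equation}
for all measurable $h\ge0$. This gives the usual martingale property: if
$\E\Lambda(C)<\infty$ and $G\subset H_x$ for every $x\in C$, then
\begin{equation}\label{mart}
\E\big[N(C)-\Lambda(C)\,\big|\,N|_G\big]=0 .
\end{equation}
An $H$-compensator is also a compensator for any smaller past. By
(\ref{mecke}), the Poisson process with mean measure $\mu$ has $H$-compensator
$\mu$ for every $H$. We say that $H$ \emph{forces the Poisson law} if no other
simple point process does.

\begin{ex}{\rm
Watanabe's theorem says that $H_x=[0,x)$ forces the Poisson law on $\R_+$.
Mecke's theorem gives the same conclusion for $H_x=T\setminus\{x\}$.}
\end{ex}

\begin{ex}\label{star}{\rm
On $\R^d$, for $1\le r\le d$, let
$$H^r_x=\{y:\ y_i<x_i\mbox{ for at least $r$ indices }i\}.$$
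For processes on $(0,\infty)^d$, the case $r=d$ corresponds to the weak
compensator and $r=1$ to the *-compensator. Indeed, a *-compensator in any
filtration to which $N$ is adapted satisfies (\ref{mart}) with $C=(s,t]$ and
$G=G_s=\{y:y_i\le s_i\mbox{ for some }i\}$. The sets $(s,t]\times A$ with
$A\in\sigma(N|_{G_s})$ form a $\pi$-system, and $G_s$ increases to $H^1_x$
along the dyadic boxes $(s,t]$ containing $x$. The monotone class theorem
therefore gives (\ref{comp}) for $H^1$.}
\end{ex}

\begin{ex}{\rm
A Borel set $K\subset\R^d$ defines the past $H_x=(x+K)\setminus\{x\}$, and we
then speak of a \emph{$K$-compensator}. A \emph{cone} is a non-empty set
invariant under multiplication by positive scalars; it need not be convex.
Half-spaces have the origin on their boundary.}
\end{ex}

The following form of the compensator criterion is a variant of the results of
Brown (1978) and Ivanoff and Merzbach (2000, Theorem 8.2.2). It covers the
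past $H^1$, and we include the short proof.

\begin{thm}\label{limit}
Let $T=\R^d$ and let $\mu$ be absolutely continuous. Suppose that, in some
linear coordinate system, each $H_x$ contains all lexicographic predecessors
of $x$. Let $N^{(n)}$ be simple with $H$-compensator $\Lambda^{(n)}$, where
$\Lambda^{(n)}(C)\to\mu(C)$ in $L^1$ for every bounded box $C$. Then $N^{(n)}$
converges in distribution, for the vague topology, to the Poisson process with
mean measure $\mu$.
\end{thm}

\pf Write $<$ for the lexicographic order and $\ell$ for its leading
coordinate. Take $g\ge0$ continuous with compact support, and put
$w=1-e^{-g}$,
$$\gamma_n(t)=\int_{\ell\le t}w\,d\Lambda^{(n)},\qquad
\gamma(t)=\int_{\ell\le t}w\,d\mu .$$
Approximation by step functions gives $\gamma_n(t)\to\gamma(t)$ in $L^1$.
These functions are monotone and $\gamma$ is continuous, so
$\varepsilon_n=\E\sup_t|\gamma_n(t)-\gamma(t)|\to0$.

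Let $Y(x)=\exp(-\int_{y<x}g\,dN^{(n)})$. Telescoping over the points and using
(\ref{comp}),
$$\psi_n(t):=\E\exp\Big(-\int_{\ell\le t}g\,dN^{(n)}\Big)
=1-\E\int_{\ell\le t}Yw\,d\Lambda^{(n)} .$$
The function $Y\I\{\ell\le t\}$ is non-increasing with values in $[0,1]$, so
it is an average of indicators of initial segments. Each initial segment lies
between $\{\ell<s\}$ and $\{\ell\le s\}$ for some $s\in[-\infty,\infty]$.
Replacing $\Lambda^{(n)}$ by $\mu$ thus costs at most $\varepsilon_n$. As
$\mu$ does not charge hyperplanes,
$|\psi_n(t)-1+\int_{-\infty}^t\psi_n\,d\gamma|\le\varepsilon_n$. Gronwall's
inequality gives $|\psi_n-e^{-\gamma}|\le\varepsilon_ne^{\gamma}$, so the
Laplace functionals converge. \eop

\section{Pasts that force the Poisson law}

\subsection{General case}

For $k\ge2$ let
$$Z_k=\{(x_1,\ldots,x_k):\ x_1\to x_2\to\cdots\to x_k\to x_1\}.$$
We shall use the comparability condition
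\begin{itemize}
\item[(C)] there is a Borel set $T_0$ with $\mu(T\setminus T_0)=0$ such that,
for all distinct $x,y\in T_0$, we have $y\in H_x$ or $x\in H_y$.
\end{itemize}
This is stronger than $\mu^2(Z_2)=0$.

\begin{thm}\label{general}
The following are equivalent.
\begin{itemize}
\item[(i)] $H$ forces the Poisson law.
\item[(ii)] Condition (C) holds, and $\mu^k(Z_k)=0$ for every $k\ge2$.
\item[(iii)] Condition (C) holds, and there is a Borel map $\tau:T\to[0,1]$
with $\mu$-null level sets such that, for $\mu^2$-almost every $(x,y)$,
$$\tau(y)<\tau(x)\ \Longrightarrow\ y\in H_x .$$
\end{itemize}
\end{thm}

The main step in the necessity of (ii) is a dependent thinning. It has to work
even when $Z_k$ contains no product of sets of positive measure.

\begin{lem}\label{thin}
If $\mu^k(Z_k)>0$, there is a thinning $N$ of a Poisson process with mean
measure $2\mu$ that has $H$-compensator $\mu$ and $\alpha_k\ne\mu^k$.
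\end{lem}

\pf Fix a bounded Borel set $W$ with $\mu^k(Z_k\cap W^k)>0$, and let $\eta$ be
Poisson with mean measure $2\mu$. Call a $k$-point set $J\subset\eta\cap W$ a
\emph{root} of $\eta$ if its points can be listed as an element of $Z_k$, and
no point of $(\eta\cap W)\setminus J$ is blind to a point of $J$. Distinct
roots $J,J'$ are disjoint. Otherwise, following the cycle through $J'$, we
would find an arrow from $J'\setminus J$ into $J$.

Given $\eta$, attach independent fair signs to its points, and condition the
product of the signs in each root to be $+1$. Let $N$ consist of the points
with sign $+1$. Since roots are disjoint, we have the following rule.
\begin{quote}
For $V\subset\eta$, the signs on $V$ are fair signs conditioned only on the
constraints of those roots that lie entirely in $V$.
\end{quote}

Fix $\eta$ and $x\notin\eta$, and put $V=\eta\cap H_x$. A root of
$\eta+\delta_x$ containing $x$ also contains a point to which $x$ is blind, so
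it does not lie in $V\cup\{x\}$. A subset of $V$ is a root of $\eta+\delta_x$
if and only if it is a root of $\eta$, because $x$ is blind to none of its
points. Hence, in the thinning of $\eta+\delta_x$, the sign of $x$ is fair and
independent of the signs on $V$, and the latter have the same law as in the
thinning of $\eta$. By (\ref{mecke}),
$$\E\int h(x,N|_{H_x})\,N(dx)=\int\tfrac12\,\E h(x,N|_{H_x})\,2\mu(dx),$$
which is (\ref{comp}).

A given $k$-point subset of $\eta$ is retained with probability $2^{1-k}$ if
it is a root, and $2^{-k}$ otherwise. Therefore
$$\alpha_k(W^k)=\mu(W)^k+k!\,2^{-k}\,\E[\mbox{number of roots}].$$
With positive probability $\eta\cap W$ consists of exactly $k$ points forming
a cycle, so the last term is positive. \eop

\noindent{\bf Proof of Theorem \ref{general}.} Let $\bar\mu$ be a probability
measure equivalent to $\mu$, with $\bar\mu\le c\mu$ for some constant $c$.

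\step{(i) implies (ii).} By Lemma \ref{thin}, only (C) remains. We use a
consequence of the duality theorem of Kellerer (1984); see Beiglb\"ock
{\it et al.} (2009, Proposition 2.1). It states that a Borel subset of $T^2$
which is null for every coupling of $\bar\mu$ with itself is contained in
$(M\times T)\cup(T\times M)$ for some $\bar\mu$-null set $M$.

If (C) fails, some coupling $\pi$ therefore has $\pi(Z_2)>0$. The marginals of
$\nu=\pi|_{Z_2}/(2c)$ satisfy $\nu_1+\nu_2\le\mu$. Take a Poisson process of
pairs $(x,y)$ with mean measure $\nu$, and an independent Poisson process of
single points with mean measure $\mu-\nu_1-\nu_2$. Let $N$ consist of the
single points and both members of each pair. It is simple, since $\nu$ has
atomless marginals and vanishes on the diagonal. Neither member of a pair lies
in the past of the other. Applying (\ref{mecke}) to the two Poisson processes,
the left side of (\ref{comp}) becomes
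$$\int\E h(x,N|_{H_x})\,\big[(\mu-\nu_1-\nu_2)+\nu_1+\nu_2\big](dx).$$
Thus $N$ has $H$-compensator $\mu$. But $\alpha_2\ge\mu^2+\nu$, contrary to
(i).

\step{(ii) implies (iii).} This step is a variant of the theorem of Hladk\'y
{\it et al.} (2015) on measurable linear extensions of partial orders. We give
a direct proof by the maximal chain argument used to triangularize operators.

Only null sets matter, so we may take $\mu=\bar\mu$. Call a Borel set $G$
\emph{absorbing} if
$$\mu^2\{(x,y):x\in G,\ y\notin G,\ x\to y\}=0 .$$
Absorbing sets are closed under countable unions and intersections. Choose a
maximal chain of them, modulo null sets. The measures of its members form a
closed set containing $0$ and $1$. We claim that this set is $[0,1]$.

If not, the chain has members $G\subset G'$ with $\mu(G)<\mu(G')$ and no
absorbing set strictly between them. Put $X=G'\setminus G$. If $R\subset X$ is
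absorbing for the relation restricted to $X$, then $G\cup R$ is absorbing, and
so
\begin{equation}\label{zeroone}
\mu(R)\in\{0,\mu(X)\}.
\end{equation}
On $X^2$ define $b_1(x,y)=\I\{x\to y\}$ and
$b_{n+1}(x,z)=\int_Xb_n(x,y)b_1(y,z)\,\mu(dy)$. Let
$$R_x=\{y\in X:\ b_n(x,y)>0\mbox{ for some }n\}.$$
If $z\in X\setminus R_x$, then $b_1(y,z)=0$ for almost every $y\in R_x$. So
$R_x$ is absorbing in $X$ and satisfies (\ref{zeroone}). Also
$$\int_{X^2}b_n(x,y)b_l(y,x)\,d\mu^2\le\mu^{n+l}(Z_{n+l})=0 .$$
Thus almost no pair has both $y\in R_x$ and $x\in R_y$, which gives
$\int_X\mu(R_x)\,\mu(dx)\le\mu(X)^2/2$. By (\ref{zeroone}), the set
$\{x\in X:\mu(R_x)=0\}$ has positive measure. Each of its Borel subsets is
absorbing in $X$. Since $\mu$ is atomless, this contradicts (\ref{zeroone})
and proves the claim.

We may now choose nested absorbing sets $G_q$ with $\mu(G_q)=q$ for rational
$q\in[0,1]$, and $G_1=T$. The function $\tau(x)=1-\inf\{q:x\in G_q\}$ is
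uniformly distributed. For almost every pair with $x\to y$, each $G_q$
containing $x$ contains $y$, so that $\tau(y)\ge\tau(x)$. This is (iii).

\step{(iii) implies (i).} Let $N$ be simple with $H$-compensator $\mu$. Then
$\alpha_1=\mu$. Taking $h(x,\xi)=\int f(x,y)\,\xi(dy)$ in (\ref{comp}) shows
that $\alpha_2=\mu^2$ on $H$, and by symmetry on its transpose. Since $N$ is
simple and has no points outside $T_0$, condition (C) gives $\alpha_2=\mu^2$
everywhere. Almost surely, then, the points of $N$ have distinct values of
$\tau$, and no pair of them is exceptional in (iii).

Let $g\ge0$ be Borel with bounded support, $w=1-e^{-g}$ and
$Y(x)=\exp(-\int_{\tau<\tau(x)}g\,dN)$. Replacing $N$ by $N|_{H_x}$ in $Y(x)$
almost surely changes nothing, either at the points of $N$ or at $\mu$-almost
every $x$. Telescoping and (\ref{comp}) give
$$\psi(t):=\E\exp\Big(-\int_{\tau<t}g\,dN\Big)=1-\E\int_{\tau<t}Yw\,dN
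=1-\int_{\tau<t}\psi(\tau(x))w(x)\,\mu(dx).$$
The function $\gamma(t)=\int_{\tau<t}w\,d\mu$ is continuous, so
$\psi=e^{-\gamma}$. For $t>1$ this is the Poisson Laplace functional. \eop

\subsection{Translation-invariant case}

For the rest of this section $T=\R^d$ and $\mu$ is Lebesgue measure. The time
parameter can then be taken to be linear.

\begin{lem}\label{ball}
Suppose that $V\subset\R^d$ meets every open half-space. There are a finite
set $V_0\subset V$ and $\delta>0$ such that, for all large $R$,
$$|x|\le R\ \Longrightarrow\ \min_{v\in V_0}|x+v|\le R-\delta .$$
\end{lem}

\pf By compactness of the sphere, choose $V_0$ and $\delta$ with
$\min_{v\in V_0}v\cdot u\le-2\delta$ for every unit vector $u$. Put
$a=\max_{v\in V_0}|v|\ge2\delta$. If $|x|\ge a^2/(2\delta)$, some $v\in V_0$
has $|x+v|^2\le|x|^2-4\delta|x|+a^2\le(|x|-\delta)^2$. For the other $x$ it is
enough that $R\ge a^2/(2\delta)+a+\delta$. \eop

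\begin{thm}\label{invariant}
The past defined by a Borel set $K\subset\R^d$ forces the Poisson law if and
only if $K\cup(-K)\supset\R^d\setminus\{0\}$ and $K$ contains almost every
point of some half-space.
\end{thm}

\pf The first condition is equivalent to (C), since for each $v$ a set of full
measure contains a pair $x,x+v$. If $K$ contains almost all of
$\{v:v\cdot u<0\}$, a strictly increasing function of $x\cdot u$ serves as
$\tau$.

Conversely, suppose that $\tau$ exists but $K$ contains almost all of no
half-space. The support $V$ of $\mu|_{K^c}$ then meets every open half-space.
Take $V_0,\delta,R$ from Lemma \ref{ball} and let $D=\{|x|\le R\}$. For every
$x\in D$,
$$\mu\{y\in D:x\to y\}\ge c:=\min_{v\in V_0}\mu\{z\notin K:|z-v|<\delta\}>0 .$$
Hence $\mu\{y\in D:\tau(y)\ge\tau(x)\}\ge c$ for almost every $x\in D$. This
is impossible, because the image of $\mu|_D$ under $\tau$ has no atoms. \eop

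\subsection{Conical case}

We now show how far from Poisson a process with Lebesgue compensator can be.
Several pasts may be imposed at once, for instance all $2^d$ orthants. Cubes
have sides parallel to the axes.

\begin{thm}\label{rigid}
Let $\K$ be a finite non-empty family of closed cones in $\R^d$, none of which
contains a half-space, and let $m\ge2$ be an integer. There is a stationary
simple point process $N$ with the following properties.
\begin{itemize}
\item[(a)] Lebesgue measure is a $K$-compensator of $N$ for every $K\in\K$.
\item[(b)] On every union of $m$ cubes of side $m$, $N$ is a unit-rate Poisson
process. On every bounded set, its law is absolutely continuous with respect
to the Poisson law.
\item[(c)] $N$ is mixing of all orders. More precisely, for every cube $B$ and
every $k$, the joint law of the translates $(N-x_i)|_B$, $i\le k$, tends in
total variation to the product law as $\min_{i\ne j}|x_i-x_j|\to\infty$.
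\item[(d)] If an open cone $S$ is contained in no member of $\K$, then $N$ is
almost surely equal to a measurable function of $N|_S$.
\end{itemize}
\end{thm}

By (b), $\alpha_k=\mu^k$ for $k\le m$. This cannot hold for all $k$, since the
Poisson law is determined by its moments. Part (d) applies to every open
half-space and, by stationarity, to translates of $S$. It is exact for convex
cones. Indeed, let $S\subset K\in\K$ be an open convex cone, and take
$C\subset-S$ with $0<\mu(C)<1$. Then $S\subset(x+K)\setminus\{x\}$ for
$x\in C$. By (\ref{mart}), $\E[N(C)\mid N|_S]=\mu(C)$, which is not an
integer. So no process satisfying (a) is determined by $N|_S$.

Let $\cP$ be the class of stationary laws satisfying (a) and (b). It contains
the Poisson law. We shall define an operation on $\cP$ that changes a law very
little on a given bounded set, but reduces by a fixed factor the error in
predicting an event from $S$. The theorem follows by iterating it.

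Write $I=[-1,1]^d$. A \emph{pattern for $S$} is a finite set $F\subset\Z^d$
with $0\in F$ and $|F|>2^dm$ such that
\begin{itemize}
\item[(F1)] for each $z\in F$ and $K\in\K$ there is $z'\in F$ with
$(z'-z+I)\cap K=\emptyset$;
\item[(F2)] $z+I\subset S$ for all $z\in F\setminus\{0\}$.
\end{itemize}
In (F1) we have $z'\ne z$, since $0\in K$.

\begin{lem}\label{pattern}
An open cone $S$ contained in no member of $\K$ has patterns of arbitrarily
large cardinality.
\end{lem}

\pf An open cone contains arbitrarily large balls. Removing $K\in\K$ from an
open half-space leaves a non-empty open cone, so
$\{v\in\Z^d:(v+I)\cap K=\emptyset\}$ meets every open half-space. By Lemma
\ref{ball}, $D=\{z\in\Z^d:|z|\le R\}$ satisfies (F1) for all large $R$. Each
$S\setminus K$ is also a non-empty open cone, so there is $w_K\in\Z^d$ with
$w_K+D+I\subset S\setminus K$. Take
$$F=\{0\}\cup\bigcup_{K\in\K}(w_K+D).$$
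Condition (F2) is clear. Condition (F1) holds within each translate of $D$,
and for $z=0$ we take $z'=w_K$. \eop

We now define the operation. Fix a pattern $F$ and an integer $p$ larger than
its diameter. The sets $F+pz$, $z\in\Z^d$, are disjoint, and we call them
\emph{groups}. Let $P\in\cP$, $L\ge m$ and $M\in\{1,2,\ldots\}$.

Let $Q$ be the law under $P$ of the configuration in $[0,L)^d$. By (b), its
number of points has mean and variance $L^d$, so it is empty with probability
$q\le L^{-d}$. Let $Q^\circ$ be $Q$ conditioned on being non-empty. It is
atomless by (b). Hence there is a Borel isomorphism $\varphi$ from the
non-empty configurations onto $[0,1)$ that carries $Q^\circ$ to Lebesgue
measure. The \emph{label} of $\xi$ is $c(\xi)=\lfloor2^M\varphi(\xi)\rfloor$.

Give $(\xi_z)_{z\in F}$ the following density with respect to $Q^{\otimes F}$:
\begin{equation}\label{density}
\begin{cases}
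1&\mbox{if some $\xi_z$ is empty},\\
2^M\,\I\big\{\sum_{z\in F}c(\xi_z)\equiv0\bmod 2^M\big\}&\mbox{otherwise}.
\end{cases}
\end{equation}
Integrating out any one variable gives $1$. This is clear if another variable
is empty, and otherwise the integral is $q+(1-q)2^M2^{-M}$. Use independent
copies of this law on the groups, and independent copies of $Q$ on the
remaining sites of $\Z^d$. Then
\begin{equation}\label{indep}
\mbox{the $\xi_z$ are i.i.d.\ with law $Q$ on any set containing no whole group.}
\end{equation}
Finally, let $U$ be independent of these and uniform on $[0,pL)^d$. Translate
$\xi_z$ into the \emph{block} $\Gamma_z=U+Lz+[0,L)^d$. Call the resulting
process $N'$ and its law $P'$.

Given $U$, the law of $N'$ is invariant under $pL\Z^d$, so $P'$ is stationary.
Given $U$, it also agrees with $P$ on each block. A cube $B$ of side $s$ lies
in a single block with probability at least $1-ds/L$. Writing $P^B$ for the
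law on $B$, we obtain
\begin{equation}\label{close}
d_{TV}\big((P')^B,P^B\big)\le ds/L .
\end{equation}

\begin{lem}\label{stay}
The law $P'$ belongs to $\cP$.
\end{lem}

\pf It is enough to check (a) and (b) conditionally on $U$. A union of $m$
cubes of side $m$ meets at most $2^dm<|F|$ blocks. These are independent by
(\ref{indep}), and the part of the union in each block carries a Poisson
process because $P\in\cP$. Absolute continuity follows from that of $Q$ and
from (\ref{density}).

For (a), fix $K\in\K$ with its past $H$, and a site $z$. If $z$ lies in a
group, take $z'$ in that group as in (F1), and let $\zeta$ be the restriction
of $N'$ to the complement of $\Gamma_z\cup\Gamma_{z'}$. If not, let $\zeta$ be
its restriction to the complement of $\Gamma_z$. In both cases $\zeta$ is
independent of $N'|_{\Gamma_z}$, by (\ref{indep}) and the independence of the
groups. For $x\in\Gamma_z$ and $y\in\Gamma_{z'}$ we have $y-x\in L(z'-z+I)$,
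so $y\notin H_x$. Thus
$$N'|_{H_x}=N'|_{\Gamma_z\cap H_x}+\zeta|_{H_x},\qquad x\in\Gamma_z .$$
Condition on $\zeta$, and apply (\ref{comp}) for $P$ to the function
$$(x,\xi)\mapsto\I\{x\in\Gamma_z\}\,h\big(x,\xi|_{\Gamma_z}+\zeta|_{H_x}\big).$$
This gives (\ref{comp}) for $N'$ with both integrals restricted to $\Gamma_z$.
Sum over $z$. \eop

Call an event or function \emph{local} if it depends only on the configuration
in a bounded set. For a local event $A$, define the prediction error
$$e(P;A,S)=\E_P\big(\I_A-P(A\mid N|_S)\big)^2 .$$
By martingale convergence, this is the infimum of $\E_P(\I_A-f(N|_S))^2$ over
local functions $f$ with values in $[0,1]$.

\begin{lem}\label{contract}
Let $F$ be a pattern for $S$, let $A$ be local, and let $\varepsilon>0$. For
every sufficiently large $L$ there is $M$ such that
$$e(P';A,S)\le(1-p^{-d})\,e(P;A,S)+\varepsilon .$$
\end{lem}

\pf We first show that knowledge of $U$ does not improve the prediction. Let
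$\Theta$ be the conditional law of $N'$ given $U$. Let $g$ be a bounded
function of the configuration in a cube $B'$. Choose $z_i\in\Z^d$ so that the
cubes $B'+pLz_i$ lie in $S$, and are so far apart that no block or group of
blocks can meet two of them. Given $U$, the variables $g(N'-pLz_i)$ are i.i.d.
Their averages are functions of $N'|_S$ and converge almost surely to
$\int g\,d\Theta$. Using a countable determining family of such $g$, we see
that $\Theta$ is almost surely a function of $N'|_S$. Since $N'$ and $U$ are
conditionally independent given $\Theta$,
$$\PP(N'\in A\mid N'|_S,U)=\PP(N'\in A\mid N'|_S,\Theta)=\PP(N'\in A\mid N'|_S).$$
We may therefore bound $e(P';A,S)$ by the error of a predictor that uses $U$.

Choose a local $f$ whose error under $P$ is at most $e(P;A,S)+\varepsilon/2$.
Let $B$ be a cube of side $s$ containing $0$ and determining both $A$ and $f$.
Given $U=u$, let $\Gamma_z$ be the block containing $0$. The event
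$z\in p\Z^d$ has probability $p^{-d}$. There are three cases.

If $B\not\subset\Gamma_z$, predict $0$. This contributes at most $ds/L$.

If $B\subset\Gamma_z$ and $z\notin p\Z^d$, predict $f(N'|_S)$. The conditional
law of $N'|_B$ is $P^B$, so this contributes at most
$(1-p^{-d})e(P;A,S)+\varepsilon/2$.

If $B\subset\Gamma_z$ and $z\in p\Z^d$, then $z+F$ is a group. By (F2), its
other blocks satisfy $\Gamma_{z+w}\subset L(w+I)\subset S$. Outside an event
of probability at most $|F|L^{-d}$, no block of the group is empty, and then
(\ref{density}) recovers $c(\xi_z)$ from $N'|_S$. Write $\{N'\in A\}$ as
$\{\xi_z\in A_u\}$, and predict $Q^\circ(A_u\mid c)$ at the recovered label
(or $0$ if an observed block of the group is empty). The conditional error is
at most
$$|F|L^{-d}+\E_{Q^\circ}\big(\I_{A_u}-Q^\circ(A_u\mid c)\big)^2 .$$
As $M\to\infty$, the $\sigma$-fields generated by $c$ increase to the Borel
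$\sigma$-field. The last term therefore tends to $0$ for each $u$, and so does
its integral over $u$.

It remains to take $L$ with $ds/L+|F|L^{-d}\le\varepsilon/4$, and then $M$
large. \eop

\noindent{\bf Proof of Theorem \ref{rigid}.} Fix a countable generating family
of local events $A$. Consider the open cones $S$ generated by finitely many
rational open balls and contained in no member of $\K$. Every cone in (d)
contains one of them. List the pairs $(A,S)$ as $(A_i,S_i)_{i\ge1}$, with each
pair occurring infinitely often. By Lemma \ref{pattern}, choose a pattern
$F_i$ for $S_i$ with $|F_i|>i$.

Start from the Poisson law $P_0$, and obtain $P_{n+1}$ from $P_n$ by the
operation above, with side length $L_n\ge2^nm$. The steps are arranged in
stages. Stage $i$ uses $F_i$ one or more times, until the current law has
$e(\cdot\,;A_i,S_i)<1/i$. By Lemma \ref{contract} with
$\varepsilon=p^{-d}/(2i)$, finitely many steps suffice. At the end of the
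stage, fix a local predictor $f_i$ with error less than $1/i$, and a cube
$B_i$ of side $s_i$ determining $A_i$ and $f_i$. At all later steps require
also that $L_n\ge2^n\,i\,d\,s_i$. Each $L_n$ is subject to only finitely many
lower bounds, so the construction is possible.

By (\ref{close}), the laws $P_n$ converge in total variation on each bounded
set. The limits are consistent and define a stationary law $P$.

\step{Properties (a) and (b).} Each $P_n$ lies in $\cP$ by Lemma \ref{stay}.
Property (b) passes to the limit, and implies that $P$ is simple. By a
monotone class argument, it suffices to check (\ref{comp}) for
$h(x,\xi)=\I\{x\in C,\ \xi\in A\}$, with $C$ bounded and $A$ local. The two
integrals are then local functions bounded by $N(C)$ and $\mu(C)$. By (b),
$N(C)$ has the same finite second moment under every $P_n$, so both
expectations converge.

\step{Property (d).} By (\ref{close}), the steps after stage $i$ change the
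law on $B_i$ by at most $\sum_{n\ge1}2^{-n}/i=1/i$. Hence
$e(P;A_i,S_i)\le2/i$. Since each pair recurs, $e(P;A,S)=0$ for all listed
pairs. For each listed $S$, every event thus agrees almost surely with an
event in $\sigma(N|_S)$, which gives (d).

\step{Property (c).} Fix $k$ and a cube $B$ of side $s$. Consider
$x_1,\ldots,x_l$ with $l\le k$ and mutual sup-norm distances at least $t$. Let
$\Delta_n(t)$ be the least number such that, for every such choice, the joint
law of the $(N-x_i)|_B$ under $P_n$ is within $l\Delta_n(t)$ of
$(P_n^B)^{\otimes l}$ in total variation.

Take $n$ so large that all patterns from step $n$ on have more than $k$ sites.
With probability at least $1-lds/L_n$, the shift at step $n$ puts each $x_i+B$
inside a single block. Given such a shift, the blocks concerned are
independent by (\ref{indep}), and each carries the law $P_n$. Adding the
errors over these blocks, the conditional joint law is within $l\Delta_n(t)$
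of $(P_n^B)^{\otimes l}$. If $t\ge L_n$, the cubes lie in different blocks and
the two laws are equal. Replacing $P_n^B$ by $P_{n+1}^B$ costs at most another
$lds/L_n$. So
$$\Delta_{n+1}(t)\le\Delta_n(t)\,\I\{t<L_n\}+2ds/L_n .$$
It follows that $\Delta_{n'}(t)\le2ds\sum_{j\ge n}L_j^{-1}$ for all $n'>n$ and
$t\ge L_n$. The same bound holds for the limit $P$, and it tends to $0$ as
$n\to\infty$. \eop

\section{Applications}

\subsection{Poisson limits}

A past that does not force the Poisson law admits no compensator criterion for
Poisson convergence, as constant sequences show. For closed cones, Theorems
\ref{limit} and \ref{rigid} give the complete answer.

\begin{cor}
For a closed cone $K\subset\R^d$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ contains a half-space.
\item[(ii)] Whenever simple point processes have $K$-compensators converging
to Lebesgue measure in $L^1$ on bounded boxes, they converge in distribution
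to the unit-rate Poisson process.
\end{itemize}
The equivalence remains true if (ii) is restricted to stationary processes
that are mixing of all orders and have Poisson moment measures up to any fixed
order.
\end{cor}

\begin{ex}{\rm
Remove from the plane three open sectors of angle $\theta<\pi/3$, with axes
$2\pi/3$ apart, and call the remaining cone $K$. Then $K\cup(-K)=\R^2$, so
every simple process with Lebesgue $K$-compensator has $\alpha_2=\mu^2$. For
small $\theta$ this past covers nearly all directions, whereas the past of the
*-compensator covers three quarters of them. Nevertheless $K$ contains no
half-plane. Theorem \ref{rigid} gives a process with Lebesgue $K$-compensator
that is determined by its points in any one of the three sectors.}
\end{ex}

\subsection{Partially ordered spaces}

The past of the *-compensator makes sense for any partial order, as the
complement of the future. The characterization in Ivanoff and Merzbach (2000,
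Theorem 5.3.1) is set in their framework of indexing collections. In the form
(\ref{comp}), its Poisson case needs no such structure.

\begin{cor}
For every Borel partial order $\preceq$ on $T$, the past
$H_x=\{y:x\not\preceq y\}$ forces the Poisson law. Conversely, every past that
forces the Poisson law contains one of this form, up to a $\mu^2$-null set.
\end{cor}

\pf Here $x\to y$ means $x\prec y$, so every $Z_k$ is empty and Theorem
\ref{general}(ii) holds. For the converse, take $\tau$ from Theorem
\ref{general}(iii), and let $x\prec y$ mean $\tau(x)<\tau(y)$. \eop

\subsection{Between the weak compensator and the *-compensator}

Among the pasts $H^1\supset\cdots\supset H^d$ of Example \ref{star}, only the
one used by Dabrowski, Ivanoff and Kulik (2006) forces the Poisson law. We can
also say exactly how many moments the others control. A process is
\emph{strictly simple} if almost surely no two of its points share a
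coordinate. The number $\kappa$ below is the length of the shortest cycle
under a quota voting rule (cf.\ Nakamura, 1979).

\begin{cor}
Let $\mu$ be Lebesgue measure on $\R^d$, let $2\le r\le d$, and put
$\kappa=\lceil d/(r-1)\rceil$. Consider the strictly simple processes with
$H^r$-compensator $\mu$.
\begin{itemize}
\item[(i)] All of them have $\alpha_k=\mu^k$ for $k<\kappa$, and some have
$\alpha_\kappa\ne\mu^\kappa$.
\item[(ii)] Some are stationary, mixing of all orders, and determined by their
restriction to any half-space.
\end{itemize}
\end{cor}

\pf An arrow $x\to y$ decreases at most $r-1$ coordinates. Along a cycle of
points with no shared coordinates, each coordinate decreases at least once, so
the cycle has length at least $\kappa$. Among $k<\kappa$ such points, one
therefore has all the others in its past. On the set of $k$-tuples where the
first point does, (\ref{comp}) gives $\alpha_k=\mu\otimes\alpha_{k-1}$.
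Symmetry and induction give $\alpha_k=\mu^k$.

Next, split the coordinates into classes $J_1,\ldots,J_\kappa$ of size at most
$r-1$. For $i\in J_a$ put $x^{(j)}_i=(j-a)\bmod\kappa$. In passing from
$x^{(j-1)}$ to $x^{(j)}$, the coordinates in $J_j$ strictly decrease and all
others strictly increase. So $Z_\kappa$ has an interior point, and Lemma
\ref{thin} completes (i).

For (ii), let $K$ be the closed cone of vectors with at least $r$ non-positive
coordinates. The $d$ vectors with one coordinate $1-d$ and all others $1$ lie
outside $K$ and sum to zero. Hence $K$ contains no half-space, and Theorem
\ref{rigid} applies. The resulting process is strictly simple by (b), and its
$K$-compensator is an $H^r$-compensator. \eop

\end{document}
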